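\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rmix}{R_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{Decision-Focused Federated Learning Under Limited Communication:\\
Tight Regret Bounds for a Shared Prediction on Strongly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

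\begin{document}
\maketitle

\begin{abstract}
In decision-focused federated learning, clients with different objectives and feasible sets feed the same predicted cost vector to their own solvers. Existing heterogeneity bounds compare the clients' surrogate losses. We determine, up to absolute constants, the worst-case true regret that a federated protocol can achieve when it must produce one shared vector in $\R^d$. Suppose that the cost vectors have unit norm and standard deviation at most $\eta$, that the feasible sets are strongly convex with radius $\rho$ and lie within shape distance $\delta$, and that some shared prediction has average regret at most $\eps\le\rho\eta^2$. For $k\ge1$, let
\[
\Phi_k=\eps+\eta\min\bigl\{\rho\eta,\ \sqrt{\rho\delta},\ \rho^{3/4}\eps^{1/4}/k\bigr\}.
\]
The better of cost averaging and pooled SPO+ minimization has regret $O(\Phi_1)$ and uses polynomially many bits. With $(5k)^d$ times as many bits, regret $O(\Phi_k)$ is possible. Conversely, for two clients and $d\ge4$, every randomized protocol that guarantees a small enough constant multiple of $\Phi_k$ needs $\Omega(k^{d-3})-2$ bits, even with unlimited local computation. For sets whose radii of curvature vary by a factor $\kappa$, pooled SPO+ approximates the best shared prediction within $5\kappa^{3/4}$, and improving this order takes exponentially many bits.
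\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{predict--then--optimize}, a model outputs a cost vector $\hat c$, a solver minimizes $\hat c^\top w$ over a feasible set $S$, and the resulting decision is charged its regret under the true cost $c$. \emph{Decision-focused learning} trains the model with this regret in mind. Since regret is nonconvex in $\hat c$, training usually relies on a convex surrogate such as the SPO+ loss of \citet{eg}.

\citet{zv} introduced \emph{decision-focused federated learning} (DFFL), in which several clients train one model although their objectives and feasible sets differ. They bound the difference between two clients' SPO+ losses. For general convex sets their bound contains the diameter of a feasible set. For strongly convex sets of radius $\rho$ it vanishes with the heterogeneity, and it depends on the shape distance $\delta$ between the sets through $\sqrt{\rho\delta}$. They leave open the development of guarantees that account for optimization and communication.

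These bounds concern one surrogate, and changing the surrogate can improve them \citep{zvw}. This paper asks how far \emph{any} change of loss or algorithm can improve the true regret. The question depends on having both kinds of heterogeneity. If the clients share their objective, or share their feasible set, the mean cost vector is a best shared prediction. If they share neither, the best prediction can be orthogonal to every client's cost, and the clients must communicate to find it.

Our results are for unit-norm costs. We write $\eta$ for a bound on their standard deviation across clients, and $\OPT$ for the least average regret of a shared prediction.
\begin{itemize}
\item \textbf{A fourth-root guarantee for pooled SPO+.}
On $\rho$-strongly convex sets, the infimum of the pooled SPO+ loss, which bounds the regret of its minimizers, is at most $4\eta\rho^{3/4}\OPT^{1/4}$. No symmetry of the costs is needed (Theorem~\ref{thm:spo}).

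\item \textbf{A lower bound for all protocols.}
Given $\OPT\le\eps\le\rho\eta^2$, the better of pooled SPO+ and cost averaging has regret of order $\eps+\eta\min\{\rho\eta,\sqrt{\rho\delta},\rho^{3/4}\eps^{1/4}\}$ on these sets. Beating this worst-case guarantee by more than a constant factor takes $2^{\Omega(d)}$ bits, already for two clients (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\item \textbf{The tradeoff between bits and regret.}
Additional communication reduces only the last of the three terms in the minimum. Dividing it by $k$ is possible with $(5k)^d$ times polynomially many bits, and the resulting guarantee is optimal up to constants below order $k^{d-3}$ bits.

\item \textbf{Smooth sets and general convex sets.}
If the radii of curvature lie between $r$ and $\kappa r$, the best approximation ratio with subexponential communication has order $\kappa^{3/4}$, and SPO+ attains it. On general convex sets of diameter $D$, such protocols have worst-case regret $\Omega(\eta D)$, however small the positive bounds on $\OPT$ and on the shape distance are (Corollaries~\ref{cor:smooth} and~\ref{cor:general}).
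\end{itemize}

Theorem~\ref{thm:spo} allows covariates and random costs. The communication results concern a single context, where the model is one vector and each client knows its cost exactly. This removes statistical error, and the lower bound carries over to any setting that contains this case. The lower bound concerns a prediction that all clients use with their original solvers. It does not restrict personalized models or modified decision rules. The hard sets have exponentially long descriptions, as they must, since a client could send a short description to the server.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:sc} gives the guarantees for SPO+ and averaging. Section~\ref{sec:comm} gives the communication bounds, and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{app:proofs}.

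\section{Related Work}
\label{sec:related}

\paragraph{Decision-Focused Learning.}
\citet{eg} show that SPO+ is a convex upper bound on regret and is consistent for suitable symmetric cost distributions. Quantitative transfer from surrogate risk to regret is studied by \citet{hk} and \citet{lg}, and for newer losses by \citet{wl} and \citet{tan}. These analyses fix one decision problem, for which the conditional mean determines an optimal decision. \citet{tk} train one cost predictor for several decision problems.

Our guarantee for SPO+ comes from evaluating the surrogate at a rescaled comparator. Rescaling already appears in the derivation of SPO+, and \citet{fcg} use it to obtain error roughly $\sqrt{\OPT}$ in agnostic learning of halfspaces. \citet{bd} prove an optimality property of the hinge loss among convex classification losses.

\paragraph{Federated Learning and Communication.}
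Federated learning trains a common model from client updates \citep{mc}. The closest work is \citet{zv}, from which we take the two kinds of heterogeneity, the shape distance, and a stability lemma. \citet{zvw} smooth SPO+, obtain loss-discrepancy bounds that vanish without strong convexity, and prove convergence for the smoothed objective.

Convex distributed optimization needs only polynomially many bits \citep{tl}; see \citet{as} and \citet{vww} for later bounds. For unrestricted nonconvex objectives, \citet[Appendix~A]{ak} obtain an exponential lower bound by encoding set disjointness on a packing. \citet{ns} prove exponential communication bounds for allocation problems. We also reduce from disjointness. We encode a subset by small caps on a sphere, as in entropy lower bounds for convex bodies \citep{du}, and our upper bound uses the projected net of \citet{bi}.

\paragraph{Positioning of this work.}
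A single client's regret is a highly structured function whose minimizer is known, so lower bounds for unrestricted nonconvex objectives do not apply to it. The work here is to embed disjointness in two nearly identical strongly convex sets, with a regret gap that matches the guarantee of convex methods. We know of no earlier guarantee for pooled SPO+ relative to the best shared prediction under both kinds of heterogeneity, and of no earlier communication lower bound for DFFL.

\section{Shared predictions for heterogeneous clients}
\label{sec:model}

\subsection{Notation and background}

\begin{table}[t]
\centering\small
\caption{Main symbols.}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$S_j,\ c_j,\ \alpha_j$&Feasible set, cost vector and weight of client $j$.\\
$\rho$&Radius of strong convexity.\\
$\eta,\ \delta$&Bounds on objective heterogeneity and shape distance.\\
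$\Reg,\ \Rmix$&Pooled true regret and pooled SPO+ risk.\\
$\OPT,\ \eps$&Least pooled regret, and an upper bound on it.\\
$\Phi_k$&The regret level in \eqref{eq:phi}.\\
$Q,\ M_k$&Numbers of bits in Theorems~\ref{thm:upper} and~\ref{thm:lower}.\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:notation} lists the main symbols. Norms are Euclidean, and $\B(x,r)$ is a closed ball. For a nonempty compact convex $S\subset\R^d$, let $\xi_S(u)=\max_{w\in S}u^\top w$. Let $W_S(a)$ be the set of minimizers of $a^\top w$ over $S$, and fix $w_S(a)\in W_S(a)$. The regret and the SPO+ loss are
\begin{align*}
\ell^S(\hat c,c)&=\max_{w\in W_S(\hat c)}c^\top\bigl(w-w_S(c)\bigr),\\
\ell_+^S(\hat c,c)&=\xi_S(c-2\hat c)+(2\hat c-c)^\top w_S(c).
\end{align*}
Both are unchanged by translations of $S$. Evaluating the support function at any $w\in W_S(\hat c)$ shows that $\ell^S\le\ell^S_+$. The \emph{shape distance} is $\delta_N(S,S')=\min_v d_H(S,S'+v)$, where $d_H$ is the Hausdorff distance.

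There are $m$ clients with positive weights $\alpha_j$ summing to one. We abbreviate $w_{S_j}$ and $\xi_{S_j}$ by $w_j$ and $\xi_j$.

\begin{assumption}[Normalized costs]
\label{ass:unit}
Every true cost vector has norm one.
\end{assumption}

Regret is positively homogeneous in the true cost, so other norms amount to a change of weights. Predictions are not normalized.

\begin{assumption}[Strong convexity]
\label{ass:sc}
Every $S_j$ is $\rho$-strongly convex, that is, a nonempty compact intersection of closed balls of radius $\rho$.
\end{assumption}

Both assumptions are in force throughout, except that Example~\ref{ex:toy} and Corollary~\ref{cor:general} drop the second. We use two known facts.

\begin{lemma}[Supporting balls and stability]
\label{lem:known}
Let $S,S'$ be $\rho$-strongly convex and let $\|a\|=1$.
\begin{enumerate}
\item[(i)] \citep{po}; \citep[Lemma~7]{zv}. We have $S\subseteq\B(w_S(a)+\rho a,\rho)$. Equivalently,
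\begin{equation}
\label{eq:qg}
a^\top(w-w_S(a))\ge\frac1{2\rho}\|w-w_S(a)\|^2\qquad\text{for all }w\in S.
\end{equation}
\item[(ii)] \citep[Lemma~8]{zv}. If $d_H(S,S')\le\delta$, then $\|w_S(a)-w_{S'}(a)\|\le\delta+2\sqrt{\rho\delta}$.
\end{enumerate}
\end{lemma}

In particular, a nonzero prediction induces a unique decision, which depends continuously on the prediction.

\subsection{The best shared prediction}

A \emph{federation} is a list $(S_j,c_j)_{j\le m}$. Its mean cost, pooled regret and optimal regret are
\[
\bar c=\sum_j\alpha_jc_j,\qquad
\Reg(a)=\sum_j\alpha_j\ell^{S_j}(a,c_j),\qquad
\OPT=\inf_{a\in\R^d}\Reg(a).
\]
The zero prediction is never better than another one, so under Assumption~\ref{ass:sc} the infimum is attained at a unit vector.

\begin{definition}[Heterogeneity class]
\label{def:class}
For $\rho>0$, $0<\eta\le1$, $\delta\ge0$ and $0<\eps\le\rho\eta^2$, the class $\mathcal F=\mathcal F(\rho,\eta,\delta,\eps)$ consists of the federations that satisfy Assumptions~\ref{ass:unit} and~\ref{ass:sc} and
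\[
\sum_j\alpha_j\|c_j-\bar c\|^2\le\eta^2,\qquad
\max_{i,j}\delta_N(S_i,S_j)\le\delta,\qquad
\OPT\le\eps.
\]
For real $k\ge1$, put
\begin{equation}
\label{eq:phi}
\Phi_k=\eps+\eta\min\Bigl\{\rho\eta,\ \sqrt{\rho\delta},\ \frac{\rho^{3/4}\eps^{1/4}}{k}\Bigr\}.
\end{equation}
\end{definition}

The upper limits on $\eta$ and $\eps$ exclude nothing. The variance of unit vectors is at most one, and the proof of Proposition~\ref{prop:mean} shows that $\OPT\le\rho\eta^2$ always holds.

\begin{definition}[Protocol]
The dimension, weights and class parameters are public. Client $j$ knows $(S_j,c_j)$ and has unlimited computing power. The clients exchange bits with a server, which has no input, over any number of rounds. Public randomness is allowed. The server outputs $\hat c\in\R^d$ as a function of the messages and the randomness. We count the total number of bits in the worst case.
\end{definition}

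\begin{example}[A toy example]
\label{ex:toy}
Take two equally weighted clients, indexed by $\sigma=\pm1$. Let $S_\sigma$ be the segment from $(0,-\sigma,0)$ to $(0,\sigma,\delta)$, and let $c_\sigma=-(\sqrt{1-\eta^2},\sigma\eta,0)$. The clients prefer opposite values of the middle coordinate. If $\delta=0$, their sets coincide and every prediction has pooled regret at least $\eta$. If $\delta>0$, the prediction $(0,0,-1)$ sends each client to its preferred endpoint, so $\OPT=0$. This prediction is orthogonal to both costs. It works because of a small difference between the feasible sets.
\end{example}

In high dimension there are exponentially many directions in which such a difference can occur. Strong convexity limits what can be gained from them, as the next section shows.

\section{Guarantees for Strongly Convex Feasible Sets}
\label{sec:sc}

We first allow covariates. Let $(J,X,C)$ be a random client index, covariate and cost, with $\Pr(J=j)=\alpha_j$. For a measurable predictor $g$, write
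\[
\Reg(g)=\E\,\ell^{S_J}(g(X),C),\qquad \Rmix(g)=\E\,\ell_+^{S_J}(g(X),C).
\]
A federation is the case of constant $X$ and $C=c_J$.

\begin{lemma}[Support function near a ray]
\label{lem:ray}
If $S$ is $\rho$-strongly convex, $\|g\|=1$, $t>0$ and $e\in\R^d$, then
\[
\xi_S(e-tg)\le(e-tg)^\top w_S(g)+\frac{\rho\|e\|^2}{2t}.
\]
\end{lemma}

A prediction with small regret can have large SPO+ loss. The lemma lets us combine it with an accurate estimate of the cost to obtain a prediction with small SPO+ loss.

\begin{theorem}[Pooled SPO+ risk against true regret]
\label{thm:spo}
Let $f$ and $g$ be predictors with $\|g(x)\|=1$ for all $x$ and $\eta_f^2:=\E\|f(X)-C\|^2<\infty$.
\begin{enumerate}
\item[(i)] For every $t>0$, the predictor $g_t=(f+tg)/2$ satisfies
\begin{equation}
\label{eq:spo}
\Rmix(g_t)\le(t+\eta_f)\sqrt{2\rho\,\Reg(g)}+\frac{\rho\eta_f^2}{2t}.
\end{equation}
Consequently, $\inf_{t>0}\Rmix(g_t)\le4\eta_f\rho^{3/4}\Reg(g)^{1/4}$.
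\item[(ii)] Suppose also that each $S_j$ is the Minkowski sum of a compact convex set and $\B(0,r)$, where $0<r\le\rho$. With $\kappa=\rho/r$,
\[
\Rmix\Bigl(\tfrac{1+\kappa^{1/4}}2\,g\Bigr)\le5\kappa^{3/4}\,\Reg(g).
\]
\end{enumerate}
\end{theorem}

We call the sets in part (ii) \emph{$(r,\rho)$-smooth}. Their principal radii of curvature, where defined, lie in $[r,\rho]$. For a federation, we take $f=\bar c$ and an optimal unit vector $g$, and part (i) gives the bound $4\eta\rho^{3/4}\OPT^{1/4}$.

\begin{remark}[Finite samples]
Let $\hat g$ minimize the empirical pooled SPO+ risk over a class $\mathcal H$, and suppose that empirical and population risks differ by at most $\eps_{\rm mix}$ on $\mathcal H$. Then $\Reg(\hat g)\le\Rmix(\hat g)\le\inf_{\mathcal H}\Rmix+2\eps_{\rm mix}$. Theorem~\ref{thm:spo} therefore bounds the true regret of the federated estimator of \citet{zv}, provided that $\mathcal H$ contains the rescaled predictors. The best $t$ grows as $\Reg(g)$ decreases, so a fixed clipping radius can exclude them.
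\end{remark}

The second method is least squares, which for a federation returns $\bar c$. We allow a rounding error $\zeta$.

\begin{proposition}[Regret of the mean]
\label{prop:mean}
For every federation in $\mathcal F$ and every $\tilde c\ne0$ with $\|\tilde c-\bar c\|\le\zeta$,
\[
\Reg(\tilde c)\le\OPT+6\eta\min\{\rho\eta,\sqrt{\rho\delta}\}+2\rho\zeta.
\]
\end{proposition}

The two kinds of heterogeneity enter through a product, so the penalty disappears if either one does. In the loss-discrepancy bounds of \citet{zv}, they enter through a sum.

\section{Communication Bounds}
\label{sec:comm}

\subsection{What a given number of bits can achieve}

Convex losses can be minimized with little communication. The next lemma is the center-of-gravity protocol of \citet{tl}, and we include a proof of the form we need.

\begin{lemma}[Distributed convex minimization]
\label{lem:convex}
Suppose that client $j$ holds a convex function $F_j:\R^d\to\R$. On $\B(0,\Lambda)$, assume that $|F_j|\le L\Lambda$ and that its subgradients have norm at most $L$. For $0<\zeta\le L\Lambda$, a deterministic protocol with $O(md^2\log^2(2dL\Lambda/\zeta))$ bits gives all parties a point that minimizes $\sum_j\alpha_jF_j$ over $\B(0,\Lambda)$ to within $\zeta$.
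\end{lemma}

To use more bits, we minimize many copies of the pooled SPO+ loss, each with a different linear term added. Rescale so that $\rho=1$, and let each client translate its set so that $w_j(c_j)=0$. Define
\[
\Psi(a)=\Rmix(a/2)=\sum_j\alpha_j\xi_j(c_j-a),\qquad \bar S=\sum_j\alpha_jS_j,
\]
and let $\Pi$ be the Euclidean projection onto $\bar S$.

\begin{lemma}[Tilted SPO+ losses]
\label{lem:tilt}
Consider a federation in $\mathcal F$, normalized as above.
\begin{enumerate}
\item[(i)] For all $z\in\bar S$ and $a\in\R^d$, we have $\Reg(a)\le\Psi(a)+a^\top z$.
\item[(ii)] Let $s=\sqrt{2\eps}$ and $\lambda=\eps^{1/4}/k$, and let $N$ be an $(s/k)$-net of $\B(0,2s)$. There are $y\in N$ and $a$ with $\|a\|\le1+\eta/\lambda$ such that
\[
\Psi(a)+a^\top\Pi(y)\le\eps+\eta\lambda+\lambda^2/2.
\]
\end{enumerate}
\end{lemma}

Every tilt is thus a convex upper bound on regret, and SPO+ is the tilt $z=0$. At least one tilt from the net has a small minimum.

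\begin{theorem}[Upper bound]
\label{thm:upper}
There is an absolute constant $K_1$ such that the following hold for all $m$, $d$ and weights, with $Q=K_1md^2\log^2(2d\rho/\eps)$.
\begin{enumerate}
\item[(i)] A deterministic protocol with at most $Q$ bits has $\Reg(\hat c)\le6\Phi_1$ on $\mathcal F$. It chooses between an approximate mean and an approximate pooled SPO+ minimizer.
\item[(ii)] For every $k\ge1$, a deterministic protocol with at most $(5k)^dQ$ bits has $\Reg(\hat c)\le12\Phi_k$ on $\mathcal F$.
\end{enumerate}
\end{theorem}

\subsection{The matching lower bound}

We construct strongly convex versions of Example~\ref{ex:toy} with many candidate directions. Each client has its own list of directions that lead it to its preferred end. A good shared prediction will exist exactly when the two lists intersect.

For a nonempty compact $G\subset\B(0,1/2)$, let $[G]$ be the intersection of all closed unit balls containing $G$. This is the strongly convex hull of radius one \citep{po}. For a random vector $Z$ taking finitely many values in $G$, put
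\[
\mu_Z=\E Z,\qquad s_Z^2=\E\|Z-\mu_Z\|^2,\qquad \beta_Z=1-\sqrt{1-s_Z^2}\le s_Z^2.
\]

\begin{lemma}[Optimization over a ball hull]
\label{lem:hull}
Let $G,G'\subset\B(0,1/2)$ be nonempty and compact, and let $\|u\|=1$.
\begin{enumerate}
\item[(i)] There is such a $Z$ for which $\mu_Z+\beta_Zu$ is the unique maximizer of $u^\top w$ over $[G]$, and every value of $Z$ is a farthest point of $G$ from $\mu_Z-(1-\beta_Z)u$.
\item[(ii)] We have $\xi_{[G]}(u)=\max_Z(u^\top\mu_Z+\beta_Z)$ and $d_H([G],[G'])\le2d_H(G,G')$.
\end{enumerate}
\end{lemma}

\paragraph{The construction.}
Let $d\ge4$ and write $w=(w_0,w_1,w_\perp)\in\R\times\R\times\R^{d-2}$. Fix $k\ge1$, $0<\eta\le1$ and $\gamma>0$. Set
\[
h=4\gamma^2,\qquad \tau=160k^2h,
\]
and assume that
\begin{equation}
\label{eq:conditions}
\gamma\le\eta/1250,\qquad \tau^2\le\eta\gamma/8.
\end{equation}
Let $V$ be a maximal set of unit vectors in $\R^{d-2}$ with pairwise distances greater than $1/k$. The spherical caps of Euclidean radius $1/k$ around these vectors cover the sphere. A cap of angular radius $\phi\le\pi/2$ has normalized measure at most $(\sin\phi)^{d-3}$, so $|V|\ge k^{d-3}$.

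There are two equally weighted clients $\sigma=\pm1$. Given $A_\sigma\subseteq V$, define
\begin{align*}
G_\sigma={}&\{(0,\sigma\gamma,\tau v):v\in A_\sigma\}\\
&\cup\{(0,\sigma\gamma,z):\|z\|=\tau-4h\}
\cup\{(0,-\sigma\gamma,z):\|z\|=\tau-h\},\\
S_\sigma={}&[G_\sigma],\qquad c_\sigma=-(\sqrt{1-\eta^2},\sigma\eta,0).
\end{align*}
Call this federation $F(A_+,A_-)$, and call the points $(0,\sigma\gamma,\tau v)$ \emph{spikes}. Client $\sigma$ prefers the end $w_1=\sigma\gamma$. That end is narrower than the other one, except at the spikes.

\begin{lemma}[Regret gap]
\label{lem:gap}
Under \eqref{eq:conditions}, the sets of $F(A_+,A_-)$ are $1$-strongly convex and have shape distance at most $24\gamma^2$, and the costs have variance $\eta^2$. Moreover:
\begin{enumerate}
\item[(i)] if $A_+\cap A_-\ne\emptyset$, then $\OPT\le\tau^2$;
\item[(ii)] if $A_+\cap A_-=\emptyset$, then $\OPT\ge\eta\gamma/4$.
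\end{enumerate}
\end{lemma}

The fourth root arises because curvature acts twice. A spike must protrude by about $\gamma^2$ to move a decision a distance $\gamma$. The spikes then occupy a disc of radius $\tau\asymp k^2\gamma^2$, over which the hull bulges by at most $\tau^2\asymp k^4\gamma^4$. In case (i), this bulge is the only source of regret.

We use the disjointness theorem of \citet{ks} and \citet{ra}. It states that there is an absolute constant $K_0\ge1$ such that every public-coin two-party protocol that decides whether two subsets of an $n$-element set intersect, with error probability at most $1/3$, uses at least $n/K_0$ bits. Put
\[
M_k=k^{d-3}/K_0-2.
\]

\begin{proposition}[Reduction from disjointness]
\label{prop:hard}
Assume \eqref{eq:conditions}. For every randomized protocol with fewer than $M_k$ bits, there are intersecting $A_+,A_-\subseteq V$ such that, on $F(A_+,A_-)$, the output has $\Reg(\hat c)\ge\eta\gamma/8$ with probability greater than $1/3$.
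\end{proposition}

Taking $\gamma$ as large as the class permits gives our main lower bound.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $d\ge4$, consider two equally weighted clients, and let $\rho,\eta,\delta,\eps$ be as in Definition~\ref{def:class}.
\begin{enumerate}
\item[(i)] For every $k\ge1$ and every randomized protocol with fewer than $M_k$ bits, there is a federation in $\mathcal F$ on which, with probability greater than $1/3$,
\[
\Reg(\hat c)\ge10^{-5}\,\Phi_k.
\]
\item[(ii)] For every randomized protocol with fewer than $M_2$ bits, there is a federation in $\mathcal F$ on which, with probability greater than $1/3$,
\[
\Reg(\hat c)-\OPT\ge10^{-5}\,\eta\min\bigl\{\rho\eta,\sqrt{\rho\delta},\rho^{3/4}\eps^{1/4}\bigr\}.
\]
\end{enumerate}
\end{theorem}

The constants have not been optimized. When $\delta\le\min\{\rho\eta^2,\sqrt{\rho\eps}\}$, part (ii) gives excess regret of order $\eta\sqrt{\rho\delta}$. The square root in the stability bound of \citet{zv} therefore limits every protocol with subexponential communication.

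\begin{remark}[Other surrogate losses]
Let each client form any convex loss from $(S_j,c_j)$. If the quantity $L\Lambda/\zeta$ in Lemma~\ref{lem:convex} is at most $2^{\mathrm{poly}(d)}$, a $\zeta$-minimizer of the pooled loss can be found with $\mathrm{poly}(d)$ bits. For large $d$, Theorem~\ref{thm:lower} then applies to any regret guarantee that covers all such approximate minimizers.
\end{remark}

\subsection{Consequences}

Together, the two theorems determine the regret as a function of the number of bits.

\begin{corollary}[Bits versus regret]
\label{cor:curve}
Let $d\ge4$, consider two equally weighted clients, and suppose that $Q\le2^d$ and $Q\le M\le2^{d^2}$. The least regret that an $M$-bit protocol can guarantee on $\mathcal F$ with probability at least $2/3$ is, up to absolute constant factors,
\[
\eps+\eta\min\bigl\{\rho\eta,\ \sqrt{\rho\delta},\ \rho^{3/4}\eps^{1/4}M^{-1/d}\bigr\}.
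\]
\end{corollary}

The construction also shows that the exponent in Theorem~\ref{thm:spo}(ii) is optimal.

\begin{corollary}[Smooth feasible sets]
\label{cor:smooth}
Consider federations with $(r,\rho)$-smooth sets, and let $\kappa=\rho/r$.
\begin{enumerate}
\item[(i)] Every $\zeta$-minimizer of $\Rmix$ over $\B(0,\kappa^{1/4})$ has regret at most $5\kappa^{3/4}\OPT+\zeta$.
\item[(ii)] There is an absolute constant $K_2$ with the following property. If $d\ge4$ and $\kappa\ge K_2$, every randomized protocol with fewer than $M_2$ bits has $\Reg(\hat c)\ge\kappa^{3/4}\OPT/K_2$, with probability greater than $1/3$, on some such federation with two equally weighted clients and $\OPT\ge r$.
\end{enumerate}
\end{corollary}

Since $\OPT\ge r$ in part (ii), allowing an additive error $\zeta\le r$ does not avoid the lower bound. Finally, without a bound on $\rho$, the diameter is unavoidable for all of these protocols.

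\begin{corollary}[General convex feasible sets]
\label{cor:general}
Let $d\ge4$, $0<\eta\le1$ and $D,\delta,\eps>0$. Consider two equally weighted clients with compact convex sets of diameter at most $D$ and shape distance at most $\delta$, unit costs of variance at most $\eta^2$, and $\OPT\le\eps$. The mean always has regret at most $\eta D$. Every randomized protocol with fewer than $M_2$ bits has regret at least $\eta D/24$, with probability greater than $1/3$, on some such federation.
\end{corollary}

\section{Conclusions and Future Work}
\label{sec:conclusion}

For one shared prediction on strongly convex sets, cost averaging and pooled SPO+ together attain the best worst-case regret available with subexponential communication, up to constants. Averaging uses the similarity of the feasible sets, while SPO+ uses the existence of a good shared prediction. A method that does substantially better must use further structure, personalize the prediction, or change the decision rule.

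Three questions remain. For sets with short descriptions communication is cheap, and it is open whether the same thresholds hold for computation. With covariates, the tradeoff between bits and regret should depend on the hypothesis class, and we have not determined it. Finally, we have studied the average regret across clients, and the regret of the worst-off client may behave differently when there are many clients.

\begin{thebibliography}{99}\small

\bibitem[Alistarh and Korhonen(2021)]{ak}
D.~Alistarh and J.~H. Korhonen. Towards tight communication lower bounds for distributed optimisation. \emph{NeurIPS}, 2021. arXiv:2010.08222.

\bibitem[Arjevani and Shamir(2015)]{as}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.

\bibitem[Ben-David et~al.(2012)]{bd}
S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. \emph{ICML}, 2012.

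\bibitem[Bronshtein and Ivanov(1975)]{bi}
E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16:852--853, 1975.

\bibitem[Dudley(1974)]{du}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem[Elmachtoub and Grigas(2022)]{eg}
A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. \emph{Management Science}, 68(1):9--26, 2022.

\bibitem[Frei et~al.(2021)]{fcg}
S.~Frei, Y.~Cao, and Q.~Gu. Agnostic learning of halfspaces with gradient descent via soft margins. \emph{ICML}, 2021.

\bibitem[Gr\"unbaum(1960)]{gr}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10:1257--1261, 1960.

\bibitem[Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan(2022)]{hk}
N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. Risk guarantees for end-to-end prediction and optimization processes. \emph{Management Science}, 68(12):8680--8698, 2022.

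\bibitem[Kalyanasundaram and Schnitger(1992)]{ks}
B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4):545--557, 1992.

\bibitem[Liu and Grigas(2021)]{lg}
H.~Liu and P.~Grigas. Risk bounds and calibration for a smart predict-then-optimize method. \emph{NeurIPS}, 2021.

\bibitem[McMahan et~al.(2017)]{mc}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.

\bibitem[Nisan and Segal(2006)]{ns}
N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129:192--224, 2006.

\bibitem[Polovinkin(1996)]{po}
E.~S. Polovinkin. Strongly convex analysis. \emph{Sbornik: Mathematics}, 187(2):259--286, 1996.

\bibitem[Razborov(1992)]{ra}
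A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106:385--390, 1992.

\bibitem[Tan et~al.(2026)]{tan}
C.~Tan, Y.~Mao, S.~Wang, and H.~Xu. Integrated learning and robust optimization. arXiv:2608.08718, 2026.

\bibitem[Tang and Khalil(2022)]{tk}
B.~Tang and E.~B. Khalil. Multi-task predict-then-optimize. arXiv:2212.05403, 2022.

\bibitem[Tsitsiklis and Luo(1987)]{tl}
J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3:231--243, 1987.

\bibitem[Vempala et~al.(2020)]{vww}
S.~S. Vempala, R.~Wang, and D.~P. Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.

\bibitem[Wan and Liu(2026)]{wl}
B.~Wan and M.~Liu. A solver-free training method for predict-then-optimize. arXiv:2606.19587, 2026.

\bibitem[Ziliaskopoulos and Vinel(2026)]{zv}
K.~Ziliaskopoulos and A.~Vinel. Decision-focused federated learning under heterogeneous objectives and constraints. arXiv:2604.20031, 2026.

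\bibitem[Ziliaskopoulos et~al.(2026)]{zvw}
K.~Ziliaskopoulos, A.~Vinel, and J.~Wang. FedRSPO+: A heterogeneity-aware algorithm for decision-focused federated learning. arXiv:2610.09091, 2026.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

Dilating all feasible sets multiplies $\rho$, $\delta$, $\eps$, $\Phi_k$ and all regrets by the same factor. We may therefore assume $\rho=1$ in the proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\subsection{Guarantees for SPO+ and averaging}

\begin{proof}[Proof of Lemma~\ref{lem:ray}]
For $w\in S$, put $x=\|w-w_S(g)\|$. By \eqref{eq:qg},
\[
(e-tg)^\top(w-w_S(g))\le\|e\|x-\frac{tx^2}{2\rho}\le\frac{\rho\|e\|^2}{2t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spo}]
Fix a realization, and write $S,c,f,g$ for $S_J,C,f(X),g(X)$. Put $e=c-f$ and $y=w_S(c)-w_S(g)$. Then $c-2g_t=e-tg$, so Lemma~\ref{lem:ray} gives
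\begin{equation}
\label{eq:pointwise}
\ell_+^S(g_t,c)\le t\,g^\top y+\|e\|\|y\|+\frac{\rho\|e\|^2}{2t}.
\end{equation}
Applying \eqref{eq:qg} with $a=c$ gives $\|y\|^2\le2\rho\,\ell^S(g,c)$. Thus $\E\|y\|^2\le Y^2$, where $Y=\sqrt{2\rho\,\Reg(g)}$.

(i) Use $g^\top y\le\|y\|$ in \eqref{eq:pointwise}, take expectations, and apply Cauchy--Schwarz. This gives \eqref{eq:spo}. The infimum of its right side over $t>0$ is $\eta_f\sqrt{2\rho Y}+\eta_fY$. The sets have diameter at most $2\rho$, so $Y\le2\rho$ and hence $Y\le\sqrt{2\rho Y}$. The infimum is therefore at most
\[
2\eta_f\sqrt{2\rho Y}=2^{7/4}\eta_f\rho^{3/4}\Reg(g)^{1/4}.
\]

(ii) Regret is additive under Minkowski sums, because optimal values and sets of minimizers add. The regret on $\B(0,r)$ is $r(1-g^\top c)=r\|g-c\|^2/2$. Taking $f=g$, we obtain $\E\|e\|^2\le2\Reg(g)/r$. Since $c^\top y\le0$, we also have $g^\top y\le(g-c)^\top y\le\|e\|\|y\|$. Now \eqref{eq:pointwise} and Cauchy--Schwarz give
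\[
\Rmix\Bigl(\tfrac{1+t}2g\Bigr)\le\Bigl(2(t+1)\sqrt\kappa+\frac\kappa t\Bigr)\Reg(g).
\]
Take $t=\kappa^{1/4}$ and use $\kappa\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
For a unit vector $a$, the supporting ball in Lemma~\ref{lem:known}(i) gives $\ell^{S_j}(a,c_j)\le\rho(1-c_j^\top a)$. Hence $\Reg(a)\le\rho(1-\bar c^\top a)$. Also
\[
1-\|\bar c\|\le1-\|\bar c\|^2=\sum_j\alpha_j\|c_j-\bar c\|^2\le\eta^2.
\]
This shows that $\OPT\le\rho\eta^2$. For $a=\tilde c/\|\tilde c\|$ we have $\bar c^\top a\ge\|\bar c\|-2\zeta$, so $\Reg(\tilde c)\le\rho\eta^2+2\rho\zeta$. This proves the claim if $\delta\ge\rho\eta^2$.

Otherwise $\delta\le\rho$. Let $g$ be an optimal unit vector and put $y_j=w_j(\tilde c)-w_j(g)$. Translating $S_j$ does not change $y_j$, so Lemma~\ref{lem:known}(ii) gives $\|y_j-y_1\|\le2(\delta+2\sqrt{\rho\delta})\le6\sqrt{\rho\delta}$. Since $\tilde c^\top y_j\le0$ and $\|y_j\|\le2\rho$, we have $\bar c^\top y_j\le2\rho\zeta$. Using $\sum_j\alpha_j(c_j-\bar c)=0$,
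\[
\Reg(\tilde c)-\OPT
=\sum_j\alpha_j\bar c^\top y_j+\sum_j\alpha_j(c_j-\bar c)^\top(y_j-y_1)
\le2\rho\zeta+6\eta\sqrt{\rho\delta}.\qedhere
\]
\end{proof}

\subsection{The protocols}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $F=\sum_j\alpha_jF_j$. All parties maintain a convex body $E_i$, starting from $E_0=\B(0,\Lambda)$, and compute its centroid $a_i$. Each client reports $F_j(a_i)$ to within $\zeta/8$ and a subgradient to within $\zeta/(16\Lambda)$. The server broadcasts a rounded average $v_i$ that is within $\zeta/(8\Lambda)$ of a subgradient of $F$ at $a_i$. This takes $O(md\log(2dL\Lambda/\zeta))$ bits.

Every $a\in E_0$ with $v_i^\top(a-a_i)\ge0$ satisfies $F(a_i)\le F(a)+\zeta/4$. If $v_i=0$, the protocol can thus return $a_i$. Otherwise it sets $E_{i+1}=\{a\in E_i:v_i^\top(a-a_i)\le0\}$. A cut through the centroid keeps at most a fraction $1-1/\mathrm e$ of the volume \citep{gr}.

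Let $a^\star$ minimize $F$ on $E_0$, and put $\omega=\zeta/(8L\Lambda)$. The set $(1-\omega)a^\star+\omega E_0$ consists of $\zeta/4$-minimizers and has relative volume $\omega^d$. Within $O(d\log(1/\omega))$ steps one of its points is removed, and the iterate at that step is a $\zeta/2$-minimizer. The server broadcasts the index of the iterate with the least reported value of $F$, which is a $\zeta$-minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
(i) Write $z=\sum_j\alpha_jz_j$ with $z_j\in S_j$. For $w\in W_{S_j}(a)$,
\[
c_j^\top w=(c_j-a)^\top w+a^\top w\le\xi_j(c_j-a)+a^\top z_j.
\]
Since $w_j(c_j)=0$, maximizing over such $w$ and averaging over $j$ gives the claim.

(ii) Let $g$ be an optimal unit vector and put $\bar w=\sum_j\alpha_jw_j(g)\in\bar S$. By Jensen's inequality and \eqref{eq:qg}, $\|\bar w\|^2\le2\,\OPT\le s^2$. Set $t=\eta/\lambda$ and $a=\bar c+tg$. Lemma~\ref{lem:ray}, with $e=c_j-\bar c$, gives
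\begin{equation}
\label{eq:tilt}
\Psi(a)\le\OPT-a^\top\bar w+\frac{\eta^2}{2t}.
\end{equation}
Write $a=\|a\|n$ with $\|n\|=1$. The point $y_0=\bar w-sn$ lies in $\B(0,2s)$. Choose $y\in N$ within $s/k$ of it, and let $z=\Pi(y)$. The projection inequality $(y-z)^\top(\bar w-z)\le0$ gives
\begin{align*}
s\,n^\top(z-\bar w)
&=(y_0-y)^\top(\bar w-z)+(y-z)^\top(\bar w-z)-\|\bar w-z\|^2\\
&\le\frac sk\|\bar w-z\|-\|\bar w-z\|^2\le\frac{s^2}{4k^2}.
\end{align*}
Thus $a^\top(z-\bar w)\le(1+t)s/(4k^2)\le(1+t)\lambda^2/2$. Add this to \eqref{eq:tilt} and substitute $t=\eta/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Normalize as in Lemma~\ref{lem:tilt}. Then $0\in S_j\subseteq\B(0,2)$ and $\eps\le1$. Put $\Lambda=2/\eps^2$.

\textbf{Step 1 (candidates and selection).}
Each protocol builds a list of candidates known to all parties. The clients report their regrets for each candidate to within $\eps/2$, and the server picks the candidate with the least reported pooled regret. This loses at most $\eps$ against the best candidate.

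One candidate is a nonzero $\tilde c$ within $\eps/2$ of $\bar c$, obtained from rounded cost vectors with $O(md\log(2d/\eps))$ bits. By Proposition~\ref{prop:mean},
\begin{equation}
\label{eq:meancandidate}
\Reg(\tilde c)\le2\eps+6\eta\min\{\eta,\sqrt\delta\}.
\end{equation}

\textbf{Step 2 (part (i)).}
The other candidate is an $\eps$-minimizer of $\Psi$ on $\B(0,\Lambda)$. Apply \eqref{eq:spo} with $f=\bar c$, an optimal $g$, and $t=\eta\eps^{-1/4}$. This gives $\Psi(\bar c+tg)\le4\eta\eps^{1/4}$, and $\|\bar c+tg\|\le\Lambda$. Since $\Reg\le\Psi$, this candidate has regret at most $\eps+4\eta\eps^{1/4}$. With \eqref{eq:meancandidate} and the selection error, the output has regret at most $6\Phi_1$.

\textbf{Step 3 (part (ii)).}
First suppose that $k\le1/\eps$. By a volume argument, there is a public net $N\subset\B(0,2s)$ as in Lemma~\ref{lem:tilt} with $|N|\le(1+4k)^d\le(5k)^d$.

For $y\in N$, the vector $y-\Pi(y)$ minimizes the $1$-strongly convex function
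\[
u\longmapsto\sum_j\alpha_j\bigl(\xi_j(u)-y^\top u+\tfrac12\|u\|^2\bigr),
\]
because $\Pi(y)$ is a subgradient of $\xi_{\bar S}=\sum_j\alpha_j\xi_j$ at $y-\Pi(y)$. Its norm is at most $\|y\|\le3$, since $0\in\bar S$. Minimizing this function on $\B(0,3)$ to within $(\eps/\Lambda)^2/2$ therefore yields $\tilde z$ with $\|\tilde z-\Pi(y)\|\le\eps/\Lambda$. Add to the list an $\eps$-minimizer of $\Psi(a)+a^\top\tilde z$ on $\B(0,\Lambda)$.

On this ball, replacing $\tilde z$ by $\Pi(y)$ changes the objective by at most $\eps$. Also $1+\eta/\lambda\le1+\eps^{-5/4}\le\Lambda$. By Lemma~\ref{lem:tilt}, some candidate thus has regret at most $4\eps+\eta\lambda+\lambda^2/2$. If $\lambda\le\eta$, this is at most $4\eps+2\eta\lambda$. If $\lambda>\eta$, then $\lambda$ does not affect the minimum in $\Phi_k$. In both cases, \eqref{eq:meancandidate} shows that the output has regret at most
\[
5\eps+6\eta\min\{\eta,\sqrt\delta,\lambda\}\le6\Phi_k.
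\]
If $k>1/\eps$, run the protocol with $1/\eps$ in place of $k$, and use $\Phi_{1/\eps}\le2\eps\le2\Phi_k$.

\textbf{Step 4 (bits).}
Every minimization above satisfies Lemma~\ref{lem:convex} with $L=10$, and with radius and inverse accuracy polynomial in $1/\eps$. Each candidate therefore costs $O(md^2\log^2(2d/\eps))$ bits.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
If $G\subseteq\B(y,1)$, then every $Z$ satisfies
\[
1\ge\E\|Z-y\|^2=\|\mu_Z-y\|^2+s_Z^2.
\]
Hence $\|\mu_Z-y\|\le1-\beta_Z$. As this holds for every such $y$,
\begin{equation}
\label{eq:inner}
\B(\mu_Z,\beta_Z)\subseteq[G].
\end{equation}

(i) Let $y$ minimize $u^\top y$ subject to $\varphi(y):=\max_{z\in G}\|z-y\|^2\le1$. The feasible region is compact, $\varphi$ is convex, and $\varphi(0)<1$. The Karush--Kuhn--Tucker conditions therefore hold, and the multiplier is positive because $u\ne0$. In particular $\varphi(y)=1$.

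The subdifferential of $\varphi$ at $y$ is the convex hull of the vectors $2(y-z)$ with $z\in G$ and $\|z-y\|=1$. Thus there is a $Z$ taking finitely many such values for which $\mu_Z-y$ is a positive multiple of $u$. Now $\|\mu_Z-y\|^2+s_Z^2=1$, so $\mu_Z-y=(1-\beta_Z)u$. The point $y+u=\mu_Z+\beta_Zu$ lies in $[G]$ by \eqref{eq:inner}. It is the unique maximizer over $\B(y,1)\supseteq[G]$.

(ii) The formula for $\xi_{[G]}$ follows from (i) and \eqref{eq:inner}. Given $Z$, replace each of its values by a nearest point of $G'$. This changes each of $\mu_Z$ and $s_Z$ by at most $d_H(G,G')$. The function $s\mapsto1-\sqrt{1-s^2}$ is $1$-Lipschitz on $[0,1/2]$. By symmetry, the two support functions differ by at most $2d_H(G,G')$ on the unit sphere, which bounds the Hausdorff distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The definitions and \eqref{eq:conditions} imply
\begin{equation}
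\label{eq:small}
160h\le\tau\le\frac1{100},\qquad \gamma^2+\tau^2\le\frac{\eta\gamma}4\le\frac1{5000}.
\end{equation}
In particular, Lemma~\ref{lem:hull} applies. The sets are $1$-strongly convex by definition, and $\|c_\sigma-\bar c\|=\eta$. Each point of $G_\sigma$ is within $3h$ of the sphere of $G_{-\sigma}$ at the same end. Hence $d_H(S_+,S_-)\le6h=24\gamma^2$.

Put $p_\sigma=-c_\sigma$. Under the prediction $-u$, client $\sigma$ chooses the maximizer $w$ of $u^\top w$ over $S_\sigma$, and its regret is $\xi_\sigma(p_\sigma)-p_\sigma^\top w$.

\textbf{Step 1 (optimal values).}
For any $Z$ with values in $G_\sigma$, put $x=\sigma(\mu_Z)_1\in[-\gamma,\gamma]$. Then $s_Z^2\le\gamma^2-x^2+\tau^2$. Since $\gamma+x\le\eta$, we have $\gamma^2-x^2\le\eta(\gamma-x)$. Therefore $p_\sigma^\top\mu_Z+\beta_Z\le\eta x+s_Z^2\le\eta\gamma+\tau^2$. Points at the preferred end have value $\eta\gamma$, so Lemma~\ref{lem:hull}(ii) gives
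\begin{equation}
\label{eq:value}
\eta\gamma\le\xi_\sigma(p_\sigma)\le\eta\gamma+\tau^2.
\end{equation}

\textbf{Step 2 (intersecting lists).}
Let $v\in A_+\cap A_-$, $u=(0,0,v)$ and $b_\sigma=(0,\sigma\gamma,\tau v)$. Points of $G_\sigma$ at the preferred end are within distance $1$ of $b_\sigma-u$. Points at the other end have squared distance at most $4\gamma^2+(1-h)^2=1-h+h^2\le1$ from it. Thus $S_\sigma\subseteq\B(b_\sigma-u,1)$, and $b_\sigma$ is the client's decision under the prediction $-u$. By \eqref{eq:value}, its regret is at most $\tau^2$. This proves (i).

For (ii), it suffices to consider nonzero predictions. We assume that $\Reg(-u)<\eta\gamma/4$ for a unit vector $u$, and show that the lists intersect.

\textbf{Step 3 (both clients use their preferred ends).}
Take $Z_\sigma$ from Lemma~\ref{lem:hull}(i), with corresponding $\mu_\sigma$ and $\beta_\sigma$. Put
\[
\theta_\sigma=1-\beta_\sigma,\qquad y_\sigma=\mu_\sigma-\theta_\sigma u,\qquad x_\sigma=\sigma(\mu_\sigma)_1\le\gamma.
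\]
By \eqref{eq:small}, $\beta_\sigma\le\gamma^2+\tau^2\le\eta\gamma/4$ and $0.99\le\theta_\sigma\le1$. By \eqref{eq:value}, client $\sigma$ has regret at least $\eta\gamma-\eta x_\sigma-\beta_\sigma$. Our assumption therefore forces
\[
x_++x_->\gamma.
\]
In particular, both $x_\sigma$ are positive. So $Z_\sigma$ takes a value $(0,\sigma\gamma,z_\sigma)$ at the preferred end, and this is a farthest point of $G_\sigma$ from $y_\sigma$.

\textbf{Step 4 (both points are spikes).}
Put $U=\|u_\perp\|$ and $q_\sigma=-(y_\sigma)_\perp=\theta_\sigma u_\perp-(\mu_\sigma)_\perp$. Then
\begin{equation}
\label{eq:q}
\bigl|\|q_\sigma\|-\theta_\sigma U\bigr|\le\tau.
\end{equation}
Compare the squared distance from $y_\sigma$ to $(0,\sigma\gamma,z_\sigma)$ with the largest squared distance from $y_\sigma$ to the sphere at the other end. As $(y_\sigma)_1=\sigma x_\sigma-\theta_\sigma u_1$, we obtain
\[
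4\gamma(\sigma\theta_\sigma u_1-x_\sigma)+\Delta_\sigma\ge0,
\qquad
\Delta_\sigma:=\|z_\sigma+q_\sigma\|^2-(\|q_\sigma\|+\tau-h)^2.
\]
Divide by $\theta_\sigma$ and sum over $\sigma$. The terms in $u_1$ cancel, and so
\begin{equation}
\label{eq:sum}
\frac{\Delta_+}{\theta_+}+\frac{\Delta_-}{\theta_-}\ge4\gamma(x_++x_-)>h.
\end{equation}
Since $\|z_\sigma\|\le\tau$, we always have $\Delta_\sigma\le2h(\|q_\sigma\|+\tau)$. By \eqref{eq:q},
\begin{equation}
\label{eq:always}
\Delta_\sigma/\theta_\sigma\le2h(U+3\tau).
\end{equation}
If the point is not a spike, then $\|z_\sigma\|=\tau-4h$ and $\Delta_\sigma\le-3h(2\|q_\sigma\|+2\tau-5h)$. In that case \eqref{eq:q} and \eqref{eq:small} give
\[
\Delta_\sigma/\theta_\sigma\le-6hU+16h^2\le-6hU+h\tau.
\]
Together with \eqref{eq:always} for the other client, this would make the left side of \eqref{eq:sum} at most $7h\tau<h$. Hence $z_\sigma=\tau v_\sigma$ with $v_\sigma\in A_\sigma$ for both clients.

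Moreover, \eqref{eq:sum} and \eqref{eq:always} give $U>1/4-3\tau\ge0.22$. By \eqref{eq:q}, $\|q_\sigma\|>0.2\ge4\tau$.

\textbf{Step 5 (the spikes have the same direction).}
Fix $\sigma$, and write $q=q_\sigma$ and $n=q/\|q\|$. Let $(0,\pm\gamma,z)$ be any value of $Z_\sigma$. It is a farthest point from $y_\sigma$, and $G_\sigma$ contains a sphere of radius at least $\tau-4h$ at the same end. Thus $\|z+q\|\ge\|q\|+\tau-4h$. Squaring and using $\|z\|\le\tau$ gives
\[
z^\top n\ge\tau-4h-\frac{4h\tau}{\|q\|}\ge\tau-5h.
\]
It follows that
\[
\|z-\tau n\|^2\le10h\tau=\Bigl(\frac\tau{4k}\Bigr)^2.
\]
In particular $\|v_\sigma-n\|\le1/(4k)$. Averaging over the values of $Z_\sigma$ shows that $\theta_\sigma u_\perp=q+(\mu_\sigma)_\perp$ is within $\tau/(4k)$ of $(\|q\|+\tau)n$. For nonzero vectors $b,b'$ we have $\bigl\|b/\|b\|-b'/\|b'\|\bigr\|\le2\|b-b'\|/\|b'\|$. Since $\|q\|+\tau\ge5\tau$, this gives $\|u_\perp/U-n\|\le1/(4k)$.

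Thus each $v_\sigma$ is within $1/(2k)$ of $u_\perp/U$, and $\|v_+-v_-\|\le1/k$. Distinct points of $V$ are farther apart than this. Hence $v_+=v_-\in A_+\cap A_-$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Suppose that a protocol with $M<M_k$ bits has regret less than $\eta\gamma/8$ with probability at least $2/3$ on every intersecting pair. Two players holding $A_+$ and $A_-$ build their own feasible sets and run it. They send every client message to each other, so both can simulate the server and compute $\hat c$. If the run exceeds $M$ bits, they stop and answer ``disjoint''. Otherwise each sends one more bit, stating whether its own regret is less than $\eta\gamma/4$. They answer ``intersecting'' exactly when both say yes.

If the lists intersect, then with probability at least $2/3$ the average of the two nonnegative regrets is less than $\eta\gamma/8$, and both say yes. If the lists are disjoint, Lemma~\ref{lem:gap}(ii) shows that they never both say yes. This decides disjointness with $M+2<|V|/K_0$ bits, a contradiction.
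\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=1$ and
\[
\gamma=\frac1{1250}\min\{\eta,\sqrt\delta,\eps^{1/4}/k\},
\]
so that $\Phi_k=\eps+1250\eta\gamma$. Then $24\gamma^2\le\delta$ and $\tau^2=(640k^2\gamma^2)^2\le\eps$. If $\gamma>0$ and \eqref{eq:conditions} holds, Lemma~\ref{lem:gap} therefore places every intersecting instance in $\mathcal F$.

(i) If $\eps<\eta\gamma/8$, then \eqref{eq:conditions} holds and $\Phi_k\le1251\eta\gamma$. Proposition~\ref{prop:hard} gives regret at least $\eta\gamma/8\ge10^{-5}\Phi_k$.

If $\eps\ge\eta\gamma/8$, then $\Phi_k\le10001\eps$. Give both clients the unit ball, with costs $(\sqrt{1-\eps},\pm\sqrt\eps,0)$. The variance is $\eps\le\eta^2$, the shape distance is zero, and $\OPT=1-\sqrt{1-\eps}\in[\eps/2,\eps]$. This federation is in $\mathcal F$, and every prediction has regret at least $\eps/2\ge10^{-5}\Phi_k$.

(ii) Take $k=2$. If $\delta=0$ there is nothing to prove. For $k=2$ and any $0<\gamma\le\eta/1250$,
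\begin{equation}
\label{eq:ktwo}
\tau^2=2560^2\gamma^4\le\frac{2560^2}{1250^3}\,\eta\gamma\le\frac{\eta\gamma}{16}.
\end{equation}
So \eqref{eq:conditions} holds. By Proposition~\ref{prop:hard} and Lemma~\ref{lem:gap}(i), the excess regret is at least
\[
\frac{\eta\gamma}8-\tau^2\ge\frac{\eta\gamma}{16}\ge\frac\eta{40000}\min\{\eta,\sqrt\delta,\eps^{1/4}\}.\qedhere
\]
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Let $k=M^{1/d}$. We use that $\Phi_k$ is nonincreasing in $k$ and that $\Phi_k\le t\Phi_{tk}$ for $t\ge1$. If $k\ge10$, Theorem~\ref{thm:upper}(ii) with $k/10$ uses at most $(k/2)^dQ\le M$ bits and has regret at most $120\Phi_k$. If $k<10$, Theorem~\ref{thm:upper}(i) gives regret at most $60\Phi_k$.

For the lower bound, let $k'=(K_0(M+3))^{1/(d-3)}$, so that $M<M_{k'}$. Since $M\le2^{d^2}$ and $d\ge4$,
\[
k'/k\le4K_0\,M^{3/(d(d-3))}\le4K_0\cdot2^{12}.
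\]
Apply Theorem~\ref{thm:lower}(i) with $k'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Part (i) follows from Theorem~\ref{thm:spo}(ii) and $\Reg\le\Rmix$.

For (ii), rescale so that $r=1/(\kappa-1)$ and $\rho=1+r$. Use the construction with $\eta=1$, $k=2$ and $\gamma=(r/2560^2)^{1/4}$, so that $\tau^2=r$. If $\kappa$ exceeds an absolute constant, then $\gamma\le1/1250$, and \eqref{eq:conditions} holds by \eqref{eq:ktwo}.

Let each client replace $S_\sigma$ by $S_\sigma+\B(0,r)$. Enlarging the supporting unit balls of $S_\sigma$ gives supporting balls of radius $1+r$ in every direction. The new set is their intersection, so it is $(r,\rho)$-smooth. Since $\bar c=0$, the added balls raise the pooled regret of every nonzero prediction by exactly $r$, and they do not lower the regret of the zero prediction. Intersecting instances now have $r\le\OPT\le2r$.

A protocol for the new sets is also a protocol for the original ones. By Proposition~\ref{prop:hard}, on some intersecting instance and with probability greater than $1/3$,
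\[
\frac{\Reg(\hat c)}{\OPT}\ge\frac\gamma{16r}=\frac{(\kappa-1)^{3/4}}{16\sqrt{2560}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
For $w\in W_{S_j}(\bar c)$,
\[
c_j^\top(w-w_j(c_j))\le(c_j-\bar c)^\top(w-w_j(c_j))\le D\|c_j-\bar c\|.
\]
Averaging gives $\Reg(\bar c)\le\eta D$.

For the lower bound, use the construction with $k=2$ and small $\gamma$, so that \eqref{eq:conditions} holds by \eqref{eq:ktwo}. By Lemma~\ref{lem:hull}(ii), each $S_\sigma$ lies in the ball about the origin of radius $\gamma+\tau+\gamma^2+\tau^2$. This is at most $3\gamma/2$ for small $\gamma$. Dilate both sets by $D/(3\gamma)$. Their diameters are then at most $D$, their shape distance is at most $8D\gamma$, and intersecting instances have $\OPT\le2560^2D\gamma^3/3$. For small enough $\gamma$, the last two quantities are at most $\delta$ and $\eps$. The regret $\eta\gamma/8$ of Proposition~\ref{prop:hard} becomes $\eta D/24$.
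\end{proof}

\end{document}
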